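# On the Convex Sets that Admit a Differentiable Representation for the Supporting Hyperplane Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serrano, Schwarz and Gleixner [18] showed that the supporting hyperplane algorithm converges when a convex feasible set is described by finitely many differentiable, possibly non-convex, constraints whose gradients are nonzero where they are active. We determine which convex bodies have such a description. A semialgebraic convex body in $\mathbb R^n$ has one if and only if all its tangent cones are polyhedral. If these cones have at most $\Delta\ge2$ facets, then $2\Delta^{n-2}$ constraints suffice, and this bound is attained. The constraints cannot always be chosen continuously differentiable, and we characterize when they can. We also show that a polytope needs exactly as many constraints as the largest number of facets at a vertex, and that auxiliary variables can be eliminated from differentiable convex programs.

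## 1 Introduction

Consider the mixed-integer convex program

$$\min\{c^Tx : x\in C\cap(\mathbb Z^p\times\mathbb R^{n-p})\},\tag{1}$$

where $C$ is a compact convex set with nonempty interior. Algorithms usually access $C$ through a representation

$$C=\{x\in\mathbb R^n : g_j(x)\le 0,\ j=1,\dots,m\}.\tag{2}$$

Kelley's algorithm [9] assumes that the $g_j$ are convex and linearizes them at the solution of the current relaxation. The supporting hyperplane algorithm of Veinott [21], and its extended version (ESH) by Kronqvist et al. [11], first move from that solution towards an interior point. They linearize an active constraint where they meet the boundary.

Serrano, Schwarz and Gleixner [18] identified ESH with Kelley's algorithm for the gauge function of $C$. They deduced that the $g_j$ need not be convex. It is enough that they are differentiable and satisfy Lasserre's condition [14],

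$$x\in C,\ g_j(x)=0\ \Longrightarrow\ \nabla g_j(x)\neq0.\tag{3}$$

We call a representation (2) by differentiable functions *regular* if it satisfies (3).

Regularity is a property of the functions, and a model that lacks it might be repaired by choosing other functions. This paper asks when a repair exists. *Which convex sets have a regular representation, and how many constraints does it take?*

**Example 1.** Let $\rho=\sqrt{x^4+y^2}$ and
$$C=\{(x,y,z): \rho+z^2\le1\}.$$
The function $\rho+z^2$ is convex, but not differentiable at the poles $(0,0,\pm1)$. Squaring gives the constraints $x^4+y^2\le(1-z^2)^2$ and $z^2\le1$, which violate (3) at the poles. Consider instead
$$g_\pm(x,y,z)=\frac{x^4\pm y|y|}{\rho}+z^2-1,$$
where the fraction is $0$ if $\rho=0$. The fraction differs from $\pm y$ by at most $2x^2$, so $g_\pm$ is differentiable everywhere, with gradient $(0,\pm1,2z)$ on the $z$-axis. Since $\max\{g_+,g_-\}=\rho+z^2-1$, these two functions form a regular representation.

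Their gradients are discontinuous, and we will see that this cannot be avoided. If $x^4$ is replaced by $x^2$ in $\rho$, the set has no regular representation at all. ∎

A regular representation forces every tangent cone of $C$ to be polyhedral. Our main result, Theorem 6, is that for semialgebraic sets this is the only obstruction. Moreover, the number of constraints is controlled by the tangent cones alone. If they have at most $\Delta$ facets, then $2\Delta^{n-2}$ constraints suffice, whatever the number and degree of the polynomials defining $C$. Theorem 8 shows that this bound is exact for all $n,\Delta\ge2$.

The constraints we construct reproduce the gauge outside $C$. Hence Kelley's algorithm, cutting with the gradient of a most violated constraint, becomes a supporting hyperplane algorithm.

For continuously differentiable constraints the answer is different (Theorem 9). In particular, the convergence result of [18] covers strictly more sets than Lasserre's result on the barrier method [15], which assumes continuous gradients.

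**Overview of the paper.** Section 2 discusses earlier work. Section 3 gives a criterion for arbitrary convex bodies. Section 4 contains the main results, on semialgebraic bodies. Section 5 finds the exact number of constraints for polytopes, and shows that $n$ constraints suffice for polynomial systems with linearly independent active gradients. Section 6 treats auxiliary variables, and Section 7 concludes.

**Notation and definitions.** Throughout, $n\ge2$ and $C\subseteq\mathbb R^n$ is a *convex body*, that is, a compact convex set with $0$ in its interior $\mathring C$. Differentiable means Fréchet differentiable, and $t_+=\max\{t,0\}$. A map is *Baire one* if it is a pointwise limit of continuous maps.

We use standard facts from [16]. The gauge of $C$ is $\varphi(x)=\max\{a^Tx: a\in C^\circ\}$, where $C^\circ$ is the polar. For $x\neq0$ we write
$$N(x)=\partial\varphi(x)=\{a\in C^\circ: a^Tx=\varphi(x)\}.$$
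This set is constant along rays. For $x\in\partial C$ it consists of the $a$ for which $a^Ty\le1$ supports $C$ at $x$. As $y\to x$,

$$\varphi(y)=\max_{a\in N(x)}a^Ty+o(|y-x|).\tag{4}$$

The tangent cone at $x\in\partial C$ is $\{d: a^Td\le0\text{ for all }a\in N(x)\}$. It is polyhedral exactly when $N(x)$ is a polytope, and then its facets correspond to the vertices of $N(x)$. We denote by $\Delta(C)$ the supremum, over $x\in\partial C$, of the number of extreme points of $N(x)$.

## 2 Literature review

Lasserre [14] introduced (3) and proved that, with Slater's condition, it makes the KKT conditions necessary and sufficient. He then analyzed the logarithmic barrier for regular representations of class $C^1$ [15]. Dutta and Lalitha [7] extended the optimality conditions to nonsmooth constraints, and the journal version of [18] does the same for the convergence of ESH. All these works start from a given representation. That tangent cones must be polyhedral is implicit in [14]. We are not aware of an earlier converse.

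Changing the defining functions has been studied for other purposes. Helton and Nie [8] construct concave defining functions under curvature assumptions, in order to obtain semidefinite representations. Azagra and Mudarra [3] characterize the compact sets with prescribed normals that lie on the boundary of one $C^1$ convex body. On the negative side, Rockafellar [17] showed that a piecewise $C^1$ function of at least two variables has no isolated point of non-differentiability. The function $\rho$ in Example 1 has such a point and is still the maximum of two differentiable functions.

Counting inequalities is a classical topic in real algebraic geometry. By the theorem of Bröcker and Scheiderer, a basic closed semialgebraic set in $\mathbb R^n$ needs at most $n(n+1)/2$ polynomial inequalities [6]. Averkov and Bröcker [1] showed that $n$ suffice for polytopes. These results put no condition on gradients. Under (3), no bound in terms of $n$ alone is possible for $n\ge3$.

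Our tools are the extension theorems of Whitney [19] and of Aversa, Laczkovich and Preiss [2], stratification [6], sup-convolution [13], and the connectivity of deleted products [4, 5]. The correction by a squared distance in Lemma 3 is a device also used in [3].

## 3 Characterization of sets with regular representations

We start with what regularity implies. Given (2), let $F_j=\{x\in C: g_j(x)=0\}$. The following lemma is essentially contained in [14].

**Lemma 1.** *If (2) is regular, the closed sets $F_j$ have union $\partial C$, and for $x\in\partial C$,*
$$N(x)=\operatorname{conv}\{a_j(x): x\in F_j\},\qquad a_j(x)=\frac{\nabla g_j(x)}{\nabla g_j(x)^Tx}.$$
*In particular, $\Delta(C)\le m$.*

*Proof.* By continuity, every boundary point lies in some $F_j$. A point $x\in F_j$ maximizes $g_j$ over $C$, so $\nabla g_j(x)^T(y-x)\le0$ for all $y\in C$. By (3) and $0\in\mathring C$, we get $x\in\partial C$, $\nabla g_j(x)^Tx>0$ and $a_j(x)\in N(x)$.

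Suppose that $a\in N(x)$ is not in the convex hull. Choose $w$ and $\beta$ with $a_j(x)^Tw<\beta<a^Tw$ for all active $j$, and let $d=w-\beta x$. Then $\nabla g_j(x)^Td<0$ for these $j$, so $x+td\in C$ for small $t>0$. But $a^T(x+td)>1$, a contradiction. ∎

**Definition 2.** Differentiable functions $g_1,\dots,g_m$ form a *tight representation* of $C$ if $g_j\le\varphi-1$ on $\mathbb R^n$ and $\max_jg_j=\varphi-1$ outside $\mathring C$.

A closed set $F\subseteq\partial C$ is a *patch* if there is a Baire one map $a:F\to\mathbb R^n$ such that, for every $x\in F$,

$$a(x)\in N(x)\quad\text{and}\quad a(x)^T(y-x)=o(|y-x|)\ \text{ as } y\to x \text{ in } F.\tag{5}$$

In a tight representation, $g_j(x)=\varphi(x)-1$ with $x\ne0$ implies $\nabla g_j(x)\in N(x)$, because $g_j$ touches the convex function $\varphi-1$ from below. Hence tight representations are regular. Furthermore, the gradient cut of a most violated constraint at $\bar x\notin C$ reads $\nabla g_j(\bar x)^Tx\le1$. It supports $C$ at $\bar x/\varphi(\bar x)$, the point that ESH finds by line search.

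The next lemma says that differentiability only has to be arranged where a constraint is tight.

**Lemma 3.** *Let $E\subseteq\mathbb R^n$ be nonempty and closed. Let $h\le\varphi$ be continuous on $\mathbb R^n$, equal to $\varphi$ on $E$, and differentiable at every point of $E$. Then there is a differentiable $f\le\varphi$ with $f=\varphi$ on $E$. If $E$ and $h$ are semialgebraic, $f$ can be chosen semialgebraic.*

*Proof.* Let $\delta=\operatorname{dist}(\cdot,E)^2$. By a partition of unity, there is a smooth $f$ on $\mathbb R^n\setminus E$ with $|f-(h-\delta)|<\delta$. For semialgebraic data, Efroymson's approximation theorem [6, Section 8.8] provides a smooth semialgebraic $f$ with this property. Put $f=h$ on $E$. Then $h-2\delta\le f\le h$, so $f$ is also differentiable at the points of $E$. ∎

We use the following theorem [2, Theorem 7], see also [10, Corollary 3.2]. Let $E\subseteq\mathbb R^n$ be closed, let $f:E\to\mathbb R$, and let $L:E\to\mathbb R^n$ be Baire one. Suppose that for every $u\in E$,
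$$f(w)-f(u)-L(u)^T(w-u)=o(|w-u|)\quad\text{as } w\to u \text{ in } E.$$
Then $f$ has a differentiable extension to $\mathbb R^n$ whose gradient on $E$ is $L$.

**Theorem 4.** *For a convex body $C$, the following are equivalent.*

1. *$C$ has a regular representation with at most $m$ constraints.*
2. *$\partial C$ is the union of at most $m$ patches.*
3. *$C$ has a tight representation with at most $m$ constraints.*

*Proof.* We have already seen that 3 implies 1.

(1 ⇒ 2) Since $g_j$ vanishes on $F_j$, the map $a_j$ of Lemma 1 satisfies (5). The gradient of $g_j$ is a pointwise limit of continuous vectors $v_k$ of difference quotients. Thus $a_j(x)=\lim_k v_k(x)/\max\{v_k(x)^Tx,1/k\}$ is Baire one.

(2 ⇒ 3) The idea is to extend the gauge from the rays through one patch. Let $F$ be a nonempty patch with map $a$, and put

$$E=\{tx: x\in F,\ t\ge1\},\qquad L(u)=a(u/\varphi(u)).\tag{6}$$

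Then $E$ is closed and $L$ is Baire one. For $u,w\in E$, with $x=u/\varphi(u)$ and $y=w/\varphi(w)$,
$$\varphi(w)-\varphi(u)-L(u)^T(w-u)=-\varphi(w)\,a(x)^T(y-x).$$
This is $o(|w-u|)$ by (5), since radial projection is locally Lipschitz. So $\varphi|_E$ has a differentiable extension $\tilde f$ with gradient $L$ on $E$.

Let $h=\min\{\tilde f,\varphi\}$. For $u\in E$ and all $w$ we have $\min\{\tilde f(w),L(u)^Tw\}\le h(w)\le\tilde f(w)$, so $h$ is differentiable at $u$. Lemma 3 gives a function $f$, and we take $f-1$ as the constraint for this patch. The sets $E$ cover the complement of $\mathring C$, so the representation is tight. ∎

For general bodies, polyhedral tangent cones are not enough.

**Example 2 (Dense corners).** Let $C\subseteq\mathbb R^2$ have a dense set of corners on its boundary. Then $\Delta(C)=2$. In any finite closed cover of $\partial C$, one set contains an arc. At a corner inside this arc, (5) would make $a(x)$ orthogonal to two independent directions. Hence $C$ has no regular representation. ∎

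## 4 Semialgebraic sets

The behavior in Example 2 is excluded when the normals vary continuously on finitely many pieces.

**Lemma 5.** *Let $C$ be semialgebraic. For $x\in\partial C$, let $Z(x)\subseteq N(x)$ be finite and nonempty, and assume that $Z$ has a semialgebraic graph. Put $Z(tx)=Z(x)$ for $t>0$. Then there are closed semialgebraic cones*
$$\{0\}=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_n=\mathbb R^n$$
*and continuous semialgebraic maps $b_{k,1},\dots,b_{k,r_k}$ on $X_k=Y_k\setminus Y_{k-1}$ such that, for $x\in X_k$,*
$$Z(x)=\{b_{k,1}(x),\dots,b_{k,r_k}(x)\}\quad\text{and}\quad\dim N(x)\le n-k.$$
*Here $r_k$ is the largest size of $Z(x)$ on $X_k$.*

*Proof.* By Hardt's triviality theorem [6, Section 9.3], $\partial C$ has a finite semialgebraic partition such that, over each part, the graph of $Z$ is a disjoint union of finitely many graphs of continuous semialgebraic maps. Refine it to a stratification [6, Section 9.1]. This is a finite partition into semialgebraic manifolds in which the closure of a stratum adds only strata of lower dimension.

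Let $X_k$ be the union of the open rays through the strata of dimension $k-1$. Then $Y_k=\{0\}\cup X_1\cup\dots\cup X_k$ is closed. Strata of equal dimension are relatively open in their union, so the maps on them combine to continuous maps on $X_k$, with repetitions where needed.

Finally, let $x$ lie in a stratum of dimension $k-1$. Every $a\in N(x)$ is orthogonal to the tangent space of the stratum and satisfies $a^Tx=1$. These are $k$ independent affine conditions on $a$. ∎

Indices $k$ with $X_k=\emptyset$ are skipped in what follows.

### 4.1 Polyhedral tangent cones suffice

**Theorem 6.** *For a semialgebraic convex body $C\subseteq\mathbb R^n$, the following are equivalent.*

1. *$C$ has a regular representation.*
2. *Every tangent cone of $C$ is polyhedral.*
3. *$\Delta(C)$ is finite, and $C$ has a tight representation by at most $2\Delta(C)^{n-2}$ semialgebraic functions.*

*Proof.* By Lemma 1 and the regularity of tight representations, it remains to show that 2 implies 3. The idea is that each constraint selects one facet of the tangent cone on every level $X_k$. It subtracts from $\varphi$ one penalty per level, which removes the other facets. The penalties are truncated so that, to first order, different levels do not interact.

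Apply Lemma 5 with $Z(x)$ the vertex set of $N(x)$. Then $\Delta(C)=\max_kr_k$ is finite. The dimension bound gives $r_n=1$ and $r_{n-1}\le2$, so
$$\prod_kr_k\le2\Delta(C)^{n-2}.$$

We first extend each facet to all of $\mathbb R^n$. Fix $k$ and $i$, write $b=b_{k,i}$, and define
$$\psi_{k,i}(y)=\sup_{v\in X_k}\big(b(v)^Ty-|y-v|^2\big).$$
This function is semialgebraic, and finite because $b$ takes values in $C^\circ$. It is continuous because $\psi_{k,i}(y)+|y|^2$ is convex. We claim that for $x\in X_k$,

$$\psi_{k,i}(y)=b(x)^Ty+o(|y-x|)\quad\text{as }y\to x.\tag{7}$$

Taking $v=x$ gives the lower estimate. For the upper estimate, $b(v)^Tx\le\varphi(x)=b(x)^Tx$ yields
$$b(v)^Ty-|y-v|^2\le b(x)^Ty+(b(v)-b(x))^T(y-x)-|y-v|^2.$$
Given $\varepsilon>0$, choose $\gamma>0$ such that $|b(v)-b(x)|\le\varepsilon$ whenever $|v-x|\le\gamma$. For these $v$, the last two terms add up to at most $\varepsilon|y-x|$. Since $b$ is bounded, their sum is negative for all other $v$ once $y$ is close to $x$. This proves (7).

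Now define the nonnegative continuous functions
$$e_{k,i}=\max_l\psi_{k,l}-\psi_{k,i},\qquad\delta_k=\operatorname{dist}(\cdot,Y_k)^2.$$
By (4) and (7), for $x\in X_k$,

$$\varphi(y)-e_{k,i}(y)=b_{k,i}(x)^Ty+o(|y-x|).\tag{8}$$

For every choice $\iota=(\iota_k)_k$ with $1\le\iota_k\le r_k$, let
$$E_\iota=\{y:\varphi(y)\ge1,\ e_{k,\iota_k}(y)=0\text{ for all }k\},$$
$$h_\iota=\varphi-\sum_k\min\big\{\delta_{k-1},\,(e_{k,\iota_k}-\delta_k)_+\big\}.$$
The closed semialgebraic sets $E_\iota$ cover the complement of $\mathring C$. Each $h_\iota$ is continuous and semialgebraic, is at most $\varphi$, and equals $\varphi$ on $E_\iota$.

Let $x\in E_\iota$, say $x\in X_k$. We examine the summand with index $l$ at points $y$ near $x$.

- If $l<k$, then $\delta_l(x)>0=e_{l,\iota_l}(x)$, so the summand vanishes near $x$.
- If $l>k$, then $x\in Y_{l-1}$, so the summand lies between $0$ and $|y-x|^2$.
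- If $l=k$, then $\delta_{k-1}(x)>0$, so near $x$ the minimum is attained by its second argument. As $\delta_k(y)\le|y-x|^2$, the summand is $e_{k,\iota_k}(y)+O(|y-x|^2)$.

By (8), $h_\iota$ is differentiable at $x$. Lemma 3 gives a semialgebraic $f_\iota$ for each nonempty $E_\iota$, and the functions $f_\iota-1$ form a tight representation. ∎

**Remark 7.** Lemma 5 holds, with the same proof, for sets definable in an o-minimal expansion of the real field [20]. The equivalence of 1 and 2 and the bound on the number of constraints therefore also hold for such bodies. This includes bodies defined using exponentials and logarithms.

### 4.2 The bound is attained

One might expect that $\Delta(C)$ constraints are always enough. However, each facet of a tangent cone can hide further corners, whose angles tend to zero on approaching the point.

**Theorem 8.** *For all $n,\Delta\ge2$ there is a semialgebraic convex body $C\subseteq\mathbb R^n$ with $\Delta(C)\le\Delta$ for which every regular representation has at least $2\Delta^{n-2}$ constraints.*

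*Proof.* Call $H:\mathbb R^d\to\mathbb R$ *admissible* if

- it is the maximum of finitely many compactly supported semialgebraic $C^2$ functions $h_s$, and
- at every point, its directional derivative is a maximum of at most $\Delta$ linear forms.

Let $\omega(H,u)$ be the least number of differentiable functions whose maximum is $H$ in a neighborhood of $u$. We construct admissible functions $H_d$ on $\mathbb R^d$ with $\omega(H_d,0)\ge2\Delta^{d-1}$.

Let $\theta(u)=(1-|u|^2)_+^3$ and start with $H_1(u)=\theta(u)|u|$. Given $H_d=\max_sh_s$, choose distinct unit vectors $v_1,\dots,v_\Delta\in\mathbb R^{d+1}$. For each $i$, write $u=tv_i+w$ with $w\in v_i^\perp\cong\mathbb R^d$, and put
$$P_i(u)=t^3H_d(Mw/t)\ \text{ if }t>0,\qquad P_i(u)=0\ \text{ otherwise}.$$
For large $M$, all the functions $t^3h_s(Mw/t)$, extended by zero, are supported in a closed cone $V_i$ such that, on $V_i\setminus\{0\}$, we have $t>0$ and $v_i^Tu>v_l^Tu$ for $l\ne i$. They are $C^2$ off the origin and homogeneous of degree three, hence $C^2$ everywhere. Define
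$$H_{d+1}(u)=\theta(u)\Big(\max_iv_i^Tu+\sum_iP_i(u)\Big).$$

A sum of maxima is a maximum of sums, so $H_{d+1}$ has the first property of admissibility. For the second, note that the $P_i$ do not contribute to the directional derivative at the origin or outside $\bigcup_iV_i$. Near a point of $V_i\setminus\{0\}$,

$$H_{d+1}(u)=\theta(u)\,t+\theta(u)\,t^3H_d(Mw/t),\tag{9}$$

and the property is inherited from $H_d$ by the product and chain rules.

Restricting (9) to a hyperplane of constant $t\in(0,1)$ shows that $\omega(H_{d+1},tv_i)\ge\omega(H_d,0)$. Suppose that $H_{d+1}=\max_jf_j$ near $0$, with finitely many differentiable $f_j$. For small $t>0$, at least $\omega(H_d,0)$ of them attain the maximum at $tv_i$, since the others can be dropped near that point. So a fixed set $J_i$ of at least $\omega(H_d,0)$ indices attains it along a sequence $t\to0$.

For $j\in J_i$ this gives $f_j(0)=0$ and $\nabla f_j(0)^Tv_i=1$. Also $f_j(u)\le|u|+o(|u|)$, so $|\nabla f_j(0)|\le1$. Thus $\nabla f_j(0)=v_i$. The sets $J_i$ are therefore disjoint, and $\omega(H_{d+1},0)\ge\Delta\,\omega(H_d,0)$.

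It remains to turn $H=H_{n-1}=\max_sh_s$ into a body. For $(u,z)\in\mathbb R^{n-1}\times\mathbb R$ and $\eta>0$, let
$$\varphi(u,z)=|(u,z)|+\eta\,zH(u/z),$$
where the second term is $0$ for $z\le0$. Replacing $H$ by $h_s$ gives a positively homogeneous function $\varphi_s$ that is $C^2$ off the origin. On the unit sphere, its Hessian annihilates the radial direction and is $I+O(\eta)$ on the orthogonal complement. For small $\eta$, every $\varphi_s$ is thus convex, and positive off the origin. So $\varphi=\max_s\varphi_s$ is the gauge of a semialgebraic convex body $C$.

Off the origin, the directional derivatives of $\varphi$ are maxima of at most $\Delta$ linear forms, so $\Delta(C)\le\Delta$. If $C$ has a regular representation with $m$ constraints, then by Theorem 4, $\varphi$ is a maximum of at most $m$ differentiable functions outside $C$. Restricting to a hyperplane $z=z_0>0$ that misses $C$ gives $m\ge\omega(H,0)\ge2\Delta^{n-2}$. ∎

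### 4.3 Continuous gradients

For $x\in\partial C$, let $B(x)$ be the set of all limits of $\nabla\varphi(y_k)$, where the $y_k\in\partial C$ are points of differentiability tending to $x$. It is a nonempty subset of $N(x)$.

**Theorem 9.** *A semialgebraic convex body has a regular representation by $C^1$ functions if and only if $B(x)$ is finite for every $x\in\partial C$.*

*Proof.* (⇒) By Lemma 1, along a subsequence we have $\nabla\varphi(y_k)=a_j(y_k)$ for one fixed $j$. Since $a_j$ is continuous on $F_j$, the limit is $a_j(x)$.

(⇐) We first cover the graph $\Gamma$ of $B$, which is compact and semialgebraic, by graphs of continuous maps. Apply Lemma 5 with $Z=B$, and let $\pi_k(y)$ be a point of $Y_k$ nearest to $y$. Label each $(y,a)\in\Gamma$ by $\iota=(\iota_k)_k$, where $\iota_k$ minimizes $|a-b_{k,i}(\pi_k(y))|$ over $i$ if $\pi_k(y)\in X_k$, and $\iota_k=1$ otherwise. Let $\Gamma_\iota$ be the closure of the set of points with label $\iota$.

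Suppose that points $(y,a)$ with label $\iota$ tend to $(x,a^*)$, with $x\in X_k$. Then $\pi_k(y)\to x$, so eventually $\pi_k(y)\in X_k$. Since $a^*\in B(x)$,
$$|a^*-b_{k,\iota_k}(x)|=\min_i|a^*-b_{k,i}(x)|=0.$$
Thus the compact set $\Gamma_\iota$ is the graph of a map, which is necessarily continuous. The domains of these maps are closed and cover $\partial C$.

Take one such map $a$ with nonempty domain $F$, and define $E$ and $L$ by (6). For $u,w\in E$,
$$0\le\varphi(w)-\varphi(u)-L(u)^T(w-u)\le(L(w)-L(u))^T(w-u).$$
The right side is $o(|w-u|)$ uniformly on compact sets. By Whitney's extension theorem, $\varphi|_E$ has a $C^1$ extension $\tilde f$ with gradient $L$ on $E$. Expanding $\tilde f$ at a nearest point of $E$ shows that $(\tilde f-\varphi)_+=o(\operatorname{dist}(\cdot,E))$, uniformly on bounded sets.

To push $\tilde f$ below $\varphi$, take a Whitney partition of unity $(\theta_\nu)$ on $\mathbb R^n\setminus E$ [19, Chapter VI]. Its supports $Q_\nu$ have bounded overlap, their diameters $d_\nu$ are comparable to their distances from $E$, and $|\nabla\theta_\nu|=O(1/d_\nu)$. Let
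$$\chi=\sum_\nu\theta_\nu\max_{Q_\nu}(\tilde f-\varphi)_+\ \text{ off }E,\qquad\chi=0\ \text{ on }E.$$
On bounded sets the coefficients are $o(d_\nu)$. Hence $\chi=o(\operatorname{dist}(\cdot,E))$ and $\nabla\chi\to0$ on approaching $E$, so $\chi$ is $C^1$. The function $\tilde f-\chi$ is at most $\varphi$ and equals $\varphi$ on $E$. The functions $\tilde f-\chi-1$, one for each map, form a tight representation. ∎

In Example 1, approach the pole $(0,0,1)$ along the boundary curve with $y=sx^2$. The gradient of $\rho+z^2$ tends to $(0,s/\sqrt{1+s^2},2)$. Hence $B(0,0,1)$ is infinite, and there is no regular $C^1$ representation. With $x^2$ in place of $x^4$, the tangent cone at the pole is circular, and Lemma 1 excludes every regular representation.

## 5 Representations with few constraints

When the constraints meet transversally, far fewer functions are needed. The reason is that one non-convex function can follow different constraints in different places.

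We need a topological fact. Let $\Sigma$ be the standard simplex in $\mathbb R^s$, and let $1\le r\le s$. The space $W_r$ of $r$-tuples of points of $\Sigma$ with pairwise disjoint supports is nonempty and $(s-r-1)$-connected [5], see also [4].

**Theorem 10.** *Let (2) be a regular representation by polynomials. Let $s$ be the maximum of $|I|+\dim\bigcap_{i\in I}F_i$ over the nonempty index sets $I$ with nonempty intersection. Then $C$ has a regular representation by $s$ functions of class $C^\infty$.*

*Proof.* We first construct continuous maps $\mu_i:F_i\to\Sigma$ whose values have disjoint supports at common points. Triangulate $\partial C$ so that each $F_i$ is a subcomplex [6, Section 9.2], and proceed by induction over skeleta.

For a $k$-simplex $\tau$, let $I=\{i:\tau\subseteq F_i\}$. This is the active set on the relative interior of $\tau$, and $k+|I|\le s$. If $k=0$, choose any point of $W_{|I|}$. Otherwise, $(\mu_i)_{i\in I}$ already maps the boundary of $\tau$ to $W_{|I|}$, and it extends to $\tau$ because $k-1\le s-|I|-1$.

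For $j=1,\dots,s$, let $F_{ij}=\{x\in F_i:\mu_i(x)_j\ge1/s\}$. These compact sets cover $F_i$ for fixed $i$, and they are disjoint for fixed $j$. Choose compactly supported smooth functions $\theta_{ij}:\mathbb R^n\to[0,1]$ that equal $1$ near $F_{ij}$ and have disjoint supports for fixed $j$. Put
$$G_j=-1+\sum_i\theta_{ij}\,(g_i+1).$$

On $C$ we have $G_j\le0$. Equality requires $\theta_{ij}=1$ and $g_i=0$ for some $i$. In that case $\nabla\theta_{ij}=0$, so $\nabla G_j=\nabla g_i\ne0$.

Near a boundary point, every $g_i$ active at that point coincides with some $G_j$. Hence the $G_j$ describe $C$ within an open neighborhood $U$ of $C$. Finally, $G_1$ is bounded, so we can add to it a nonnegative smooth function that vanishes near $C$ and makes it positive outside $U$. ∎

**Corollary 11.** *The least number of constraints in a regular representation of a polytope $C$ is $\Delta(C)$. A convex body given by polynomial constraints with linearly independent active gradients has a regular representation with at most $n$ constraints. In both cases the constraints can be chosen $C^\infty$.*

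*Proof.* For a polytope, start from the facet inequalities. If the facets in $I$ meet in a face of dimension $k$, their normals span at most $n-k$ dimensions. At least $k$ further facets must then pass through each vertex of that face. So $s\le\Delta(C)$, and Lemma 1 gives the lower bound. In the second case, $\dim\bigcap_{i\in I}F_i\le n-|I|$. ∎

**Example 3 (Non-convexity is essential).** The polar of a cyclic polytope with $q$ vertices in $\mathbb R^4$ is simple and has $q$ pairwise intersecting facets. By Corollary 11, four constraints suffice.

A regular representation by convex functions needs $q$ constraints. Indeed, for each facet some $g_j$ is active at a relative interior point, so the hyperplane of that facet supports $\{g_j\le0\}$. If one $g_j$ served two facets, this set would have two supporting hyperplanes at a common point of them, contradicting (3). ∎

## 6 Convex programs with auxiliary variables

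A common way to obtain differentiable constraints is to add variables. We show that every body modeled in this way by convex constraints has a regular representation in the original variables. No semialgebraicity is assumed.

We use the selection theorem of Kuratowski and Ryll-Nardzewski [12] in the following form. Let $\Phi$ map a compact metric space to nonempty closed subsets of $\mathbb R^n$. If $\{x:\Phi(x)\cap U\ne\emptyset\}$ is a countable union of closed sets for every open $U$, then $\Phi$ has a Baire one selection. The hypothesis holds whenever the graph of $\Phi$ is $\sigma$-compact.

**Theorem 12.** *Let the convex body $C$ be the projection of*
$$D=\{(x,t)\in\mathbb R^n\times\mathbb R^q: h_j(x,t)\le0,\ j=1,\dots,m\},$$
*where the $h_j$ are convex and differentiable and satisfy Slater's condition. Then $C$ has a regular representation with at most $m!$ constraints.*

*Proof.* The idea is to form one patch for each ordering of the Lagrange multipliers.

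After translating $t$, we may assume $0\in\mathring D$. With $D_j=\{h_j\le0\}$, the polars $D_j^\circ$ are compact and $D^\circ=\operatorname{conv}\bigcup_jD_j^\circ$. Moreover, $a\in C^\circ$ if and only if $(a,0)\in D^\circ$.

Fix a permutation $\tau$ of $\{1,\dots,m\}$. Let $A^k$ be the set of all $a$ that can be written as

$$(a,0)=\sum_{i=1}^k\lambda_iv_i,\qquad v_i\in D^\circ_{\tau(i)},\quad\lambda_1\ge\dots\ge\lambda_k\ge0,\quad\sum_i\lambda_i=1.\tag{10}$$

Let $F^k=\{x\in\partial C:N(x)\cap A^k\ne\emptyset\}$. The sets $A^k$ and $F^k$ are compact and increase with $k$. As $\tau$ varies, the sets $F^m$ cover $\partial C$. By Theorem 4, it suffices to show that $F^m$ is a patch.

For $x\in F^m$, let $k(x)$ be the least $k$ with $x\in F^k$, and let $\Phi(x)=N(x)\cap A^{k(x)}$. The graph of $\Phi$ is a finite union of differences of compact sets, hence $\sigma$-compact. So $\Phi$ has a Baire one selection. It remains to check (5) for an arbitrary $a\in\Phi(x)$.

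Let $y_l\to x$ in $F^m\setminus\{x\}$, with $(y_l-x)/|y_l-x|\to d$. We must show that $a^Td=0$. Since $y_l\in C$, every element of $N(x)$ has nonpositive product with $d$. Choose $a_l\in N(y_l)\cap A^m$. Passing to a subsequence, $a_l\to a'\in N(x)\cap A^m$. From $a_l^T(y_l-x)\ge0$ we get $a'^Td\ge0$.

Write $a$ as in (10) with $k(x)$ terms $\lambda_iv_i$, and put $\lambda_i=0$ for $i>k(x)$. Write $a'$ with $m$ terms $\lambda_i'v_i'$. The minimality of $k(x)$ implies $\lambda_i'>0$ for $i\le k(x)$.

Take $w=(x,t)\in D$. Since $a^Tx=a'^Tx=1$, every $v_i$ or $v_i'$ with positive weight has product $1$ with $w$, and so supports $D_{\tau(i)}$ at $w$. By differentiability and Slater's condition, this set has only one supporting hyperplane at $w$. Hence $v_i=v_i'$ whenever $\lambda_i>0$.

For small $\varepsilon>0$, the combination $(a'-\varepsilon a,0)=\sum_i(\lambda_i'-\varepsilon\lambda_i)v_i'$ therefore has nonnegative weights. This means that $a'=\varepsilon a+(1-\varepsilon)a''$ with $a''\in N(x)$. As $a^Td\le0$, $a''^Td\le0$ and $a'^Td\ge0$, we conclude that $a^Td=0$. ∎

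The theorem fails if continuous gradients are required, even for two quadratic constraints.

**Example 4 (Two convex quadratics).** Let $D\subseteq\mathbb R^4$ be given by
$$(x-t)^2+y+z^2\le1,\qquad(x+t)^2-y+z^2\le1.$$
Eliminating $t$ gives the body $f(x,y)+z^2\le1$, where
$$f(x,y)=\min_t\big(x^2+t^2+|y-2xt|\big).$$
For $|y|<2x^2$ the minimizer is $t=y/(2x)$, so $f=x^2+y^2/(4x^2)$. Along $y=2sx^2$ with $|s|<1$, the gradient of $f$ is $(2(1-s^2)x,\,s)$, which tends to $(0,s)$ as $x\to0$. Thus $B(0,0,1)$ is infinite, and Theorem 9 excludes a regular $C^1$ representation. ∎

## 7 Concluding remarks

For semialgebraic bodies, the hypothesis under which [18] extends the supporting hyperplane algorithm can be met exactly when all tangent cones are polyhedral. The worst-case number of constraints is $2\Delta^{n-2}$, and it drops to $\Delta$ for polytopes. It matters that the hypothesis asks only for differentiability: with continuous gradients, both the characterization and the elimination of auxiliary variables fail.

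These are existence results, and we make no claim about the cost of evaluating the functions constructed. We do not know whether $m!$ in Theorem 12 is optimal, or which bodies have a regular representation by polynomials.
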